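# Pivot Points without Heuristics: A Sharp Non-Jury Theorem for Informed Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the costly voting model of Meir and Ghalme, voters who share a heuristic belief about their pivotality may settle at a *pivot point*, a cost threshold at which the two candidates have equal support. We ask whether pivot points also arise among fully rational voters who have public information about the realized electorate. We assume $N$ i.i.d. voters, continuous and strictly increasing support functions, and fair tie-breaking.

Under complete information, or after any public message of $o(N)$ bits, every equilibrium is with high probability close to the trivial profile or to a pivot point. Under complete information, each pivot point $c^*<1/2$ where the support functions cross is a limit of Nash equilibria, and we find the exact interval of limiting winning probabilities. This interval depends on $c^*$ alone. It leaves each candidate a chance of at least $e^{-\sqrt2}(1+1/\sqrt2)\approx0.415$, and this constant is sharp.

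## 1 Introduction

Suppose that each of $N$ voters independently prefers $A$ to $B$ with a fixed probability above one half. By Condorcet's Jury Theorem, $A$ is almost sure to win a large election in which everybody votes. If voting is costly, however, the outcome depends on who finds it worthwhile to take part.

**Heuristic voters.** Meir and Ghalme (2025) assume that voters share an estimate of their pivotality and vote when their cost is below it. With the true pivot probability, only zero-cost voters remain in the limit. With suitable heuristics, further equilibria appear at the pivot points, and the heuristic determines whether a Jury theorem holds there.

The construction seems to need two behavioral assumptions: voters overestimate their influence, and both camps use the same estimate. But its rational benchmark is also uninformed, since no voter knows anything about the realized types of the others. We therefore ask two questions. Do rational voters find the pivot points once they are informed? If so, who wins?

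**Informed voters.** Palfrey and Rosenthal (1983) found high-turnout equilibria under complete information with a common cost, and later showed that private information can destroy them (1985). Nöldeke and Peña (2016) characterize the symmetric equilibria of the symmetric game. The closest work is by Kalandrakis (2007), who allows individual costs and proves generic regularity and the existence of monotone equilibria. Pogorelskiy (2014) obtains high turnout in correlated equilibria. In a Poisson game, Gersbach, Schichl and Tejada (2025) find equilibria with even odds when a common cost is of order $N^{-1/2}$. To our knowledge, the limits of all equilibria with a continuum of publicly known costs, and their winning probabilities, have not been determined.

### Our Contribution

We show that informed rational voters are *forced* to use a common threshold, which must approach zero or a pivot point (Theorem 2). We impose neither symmetry nor threshold strategies.

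Our main result gives the exact range of winning probabilities under complete information at every crossing pivot point below $1/2$ (Theorem 3). At such a point, the minority candidate wins at least 41.5% of the time, however small the minority is (Theorem 4). We also determine how much information is needed (Theorem 6).

| Public information | Possible limits | Range of $A$'s winning probability at $c^*<1/2$ |
|---|---|---|
| One of $K=o(\sqrt N)$ messages | $0$ | not applicable |
| One of $K\gg\sqrt N$ messages, $\log K=o(N)$ | $0$, pivot points $\le1/2$ | $[c^*,1-c^*]$, over all message rules |
| Complete | $0$, pivot points $\le1/2$ | $[1-\omega(c^*),\omega(c^*)]\subset[0.415,0.585]$ |

*Table 1. The first row assumes a positive mass of zero-cost voters. Attaining the whole range assumes distinct continuous derivatives near $c^*$ in the second row, and a crossing in the third. The function $\omega$ is defined in Section 4.*

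## 2 Model

**Voters.** Types $(c_i,T_i)\in[0,1]\times\{A,B\}$ are i.i.d. Voter $i$ either abstains or votes for $T_i$ at cost $c_i$, and she gains $1$ if $T_i$ wins. *Core voters*, whose cost is zero, always vote. Ties are broken by a fair coin.

The *support functions* are $s_T(c)=\Pr(T_i=T,\ c_i\le c)$. Throughout, both are continuous and strictly increasing on $[0,1]$. A *pivot point* is a $c^*\in(0,1)$ with $s_A(c^*)=s_B(c^*)$. It is *crossing* if $s_A-s_B$ takes both signs in every neighborhood of $c^*$. In the *threshold profile* $c$, exactly the voters with $c_i\le c$ vote. The profile $c=0$ is *trivial*.

**Public information.** Before voting, everybody observes
$$S=\big(r(c_1,T_1),\dots,r(c_N,T_N),M\big).$$
The *records* $r(c_i,T_i)$ are given by any measurable function $r$. The *message* $M$ takes at most $K$ values and is drawn by a commonly known rule that may depend on all types. Both may vary with $N$. *Complete information* means that $r$ is the identity.

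An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed and asymmetric. Under complete information it selects a Nash equilibrium of each realized game.

**Pivotality.** Let $D$ be the number of votes for $A$ minus the number for $B$. Put $Z=D+\xi$, where $\xi\in\{0,1\}$ is the coin, so that $A$ wins exactly when $Z\ge1$. Define
$$u=\Pr(Z=1\mid S),\qquad v=\Pr(Z=0\mid S),\qquad \bar c=\frac{u+v}2,\qquad W=\Pr(Z\ge1\mid S).$$

Let $y_i=1$ if voter $i$ takes the action that helps $A$, and $y_i=0$ otherwise. Thus $y_i=1$ for an $A$-supporter who votes and for a $B$-supporter who abstains. Let $X_i$ consist of her type and the independent random seed that she uses for mixing.

**Observation 1.** *The expected benefit of voting, before its cost, is $g_i=\Pr(Z=y_i\mid S,X_i)\le1/2$.*

*Proof.* The variable $Z-y_i$ depends on neither her action nor her seed, and she decides the election exactly when it is zero. The coin gives the bound. ∎

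In equilibrium, $c_i\le g_i$ if she votes and $c_i\ge g_i$ if she abstains.

## 3 Characterizing Equilibrium Limits

An active $A$-supporter and an abstaining $B$-supporter are pivotal in the same event, $Z=1$. The other two kinds of voter are pivotal when $Z=0$. This ties the thresholds of the two camps together.

**Theorem 2.** *Let $\log K=o(N)$, with arbitrary records. Along every sequence of equilibria, the following tend to zero in probability:*

1. *$u-v$;*
2. *the fraction of voters who depart from the threshold profile $\bar c$;*
3. *the distance from $\bar c$ to the set consisting of $0$ and the pivot points in $(0,1/2]$.*

*Proof.* We first show that few voters learn much about the outcome from their private information. This step is in the spirit of Al-Najjar and Smorodinsky (2000).

Let $H$ indicate whether $Z$ is $0$, $1$, or neither, and let $\mathbf r$ be the list of records. The $X_i$ are independent given $\mathbf r$. The chain rule for mutual information therefore gives
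$$\sum_iI(X_i;H\mid S)\le\sum_iI(X_i;H,M\mid\mathbf r)\le I(X_1,\dots,X_N;H,M\mid\mathbf r)\le\ln(3K).$$
Put $\pi_i=u$ if $y_i=1$ and $\pi_i=v$ otherwise. By Pinsker's inequality,
$$\sum_i\mathbb E(g_i-\pi_i)^2\le\tfrac12\ln(3K)=o(N).$$
Fix $\varepsilon>0$, and call $i$ *exceptional* if $|g_i-\pi_i|>\varepsilon$. The exceptional fraction tends to zero in probability. We also use that the empirical support functions converge uniformly.

(1) Suppose that $u>v+3\varepsilon$, and consider a $B$-supporter with cost in $(v+\varepsilon,u-\varepsilon)$. If she votes, then $g_i\ge c_i>v+\varepsilon$. If she abstains, then $g_i\le c_i<u-\varepsilon$. Either way she is exceptional. Since $s_B$ is continuous and strictly increasing, with high probability such voters form a fraction bounded away from zero. Hence $\Pr(u>v+3\varepsilon)\to0$. The $A$-supporters rule out $v>u+3\varepsilon$ in the same way.

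(2) If $|u-v|\le3\varepsilon$, a non-exceptional voter can depart from the threshold profile only if her cost is positive and within $3\varepsilon$ of $\bar c$. By uniform continuity, the mass of such types tends to zero with $\varepsilon$.

(3) By (2), $D/N-(s_A(\bar c)-s_B(\bar c))\to0$ in probability. The event $G=\{|s_A(\bar c)-s_B(\bar c)|>\varepsilon\}$ is determined by $S$, so
$$\mathbb E[2\bar c\,\mathbf 1_G]=\Pr(Z\in\{0,1\},\ G)\to0.$$
Thus $\bar c\,|s_A(\bar c)-s_B(\bar c)|\to0$ in probability. The claim follows by continuity on the compact interval $[0,1/2]$. ∎

Strict monotonicity cannot be dropped. Suppose that all $B$-supporters are core voters and $s_A(0)<s_B(0)<s_A(1/2)$. Under complete information, with high probability it is a Nash equilibrium for just enough of the cheapest $A$-supporters to vote that $A$ wins by one. Then $u=1/2$ and $v=0$.

## 4 Non-Jury Theorems for Pivot Points

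For any random integer $D$, define $u,v,W$ as above, without conditioning. Say that $D$ is *balanced at level $c$* if $u=v=c>0$. Writing $P_j=\Pr(D=j)$, this means
$$P_1=P_{-1},\qquad P_0+P_1=2c.$$
For real $\tau$, let $\langle\tau\rangle=\lfloor\tau\rfloor+\mathrm{Ber}(\tau-\lfloor\tau\rfloor)$ be its random rounding. Summands are always independent.

For each $c\in(0,1/2]$, exactly one pair $(\tau,\lambda)$ with $\lambda\ge0$ makes $\langle\tau\rangle+\mathrm{Poi}(\lambda)$ balanced at level $c$ (Lemma 9). **Let $\omega(c)$ be the value of $W$ for this law.** The following rounded values show that $\omega$ is not monotone.

| $(\tau,\lambda)$ | $(-2,\sqrt6)$ | $(-8/5,2)$ | $(-1,\sqrt2)$ | $(-2/3,1)$ | $(0,0)$ |
|---|---|---|---|---|---|
| $c$ | 0.235 | 0.244 | 0.293 | 0.307 | 0.5 |
| $\omega(c)$ | 0.573 | 0.567 | 0.585 | 0.571 | 0.5 |

**Theorem 3 (Exact winning probabilities).** *Assume complete information.*

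1. *For every sequence of equilibria and every $\varepsilon>0$, with probability tending to one, either $\bar c<\varepsilon$ or*
$$1-\omega(\bar c)-\varepsilon\le W\le\omega(\bar c)+\varepsilon.$$
2. *For every crossing pivot point $c^*<1/2$ and every $w\in[1-\omega(c^*),\omega(c^*)]$, some sequence of equilibria has $(\bar c,W)\to(c^*,w)$ in probability.*

We outline the argument here and give the full proof in the appendix. Given the types, $D$ is a shifted sum of independent Bernoulli variables, and Theorem 2 makes it nearly balanced. A deformation that preserves $u$ and $v$ and never decreases $W$ shows that the extremal law is a shifted Poisson variable plus one Bernoulli variable.

For the converse, we choose a cutoff near $c^*$ at which the realized lead is a prescribed integer. Voters just below the cutoff abstain with small probabilities, which creates Poisson noise in both camps. One further voter, whose cost is higher, randomizes to fine-tune the outcome.

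**Theorem 4 (A universal constant).** *Let $\kappa=e^{-\sqrt2}(1+1/\sqrt2)=0.41502\ldots$. Then $\omega(c)\le1-\kappa$ for all $c\in(0,1/2]$, with equality at $c=\frac12e^{-\sqrt2}(1+\sqrt2)$.*

**Corollary 5.** *Suppose that $s_B(0)>s_A(0)$. Under complete information, every sequence of equilibria satisfies*
$$\limsup_{N\to\infty}\Pr(A\text{ wins})\le1-\kappa<0.585,$$
*however large $A$'s majority in the population.*

*Proof.* Take $\varepsilon$ so small that $s_B>s_A$ on $[0,\varepsilon]$. By Theorem 2(2), $\Pr(\bar c<\varepsilon,\ A\text{ wins})\to0$. If $\bar c\ge\varepsilon$, Theorems 3 and 4 give $W\le1-\kappa+\varepsilon$, outside an event of vanishing probability. Let $\varepsilon\to0$. ∎

## 5 How Much Information Is Needed?

Suppose now that there are no records, and that a forecaster who knows the types publishes one of $K$ messages. The threshold for reaching a pivot point lies at order $\sqrt N$ messages, or about $\frac12\log_2N$ bits.

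**Theorem 6.** *Let $r$ be constant.*

1. *If $s_A(0)+s_B(0)>0$ and $K=o(\sqrt N)$, then $\bar c\to0$ in probability along every sequence of equilibria.*
2. *Let $c^*<1/2$ be a pivot point near which $s_A,s_B$ are continuously differentiable, with $s_A'(c^*)\ne s_B'(c^*)$. If $K/\sqrt N\to\infty$, then for each $w\in[c^*,1-c^*]$ there are message rules and equilibria with $(\bar c,W)\to(c^*,w)$ in probability. With probability tending to one, the message is a number $m$ and the voters play exactly the threshold profile $m$.*

The proof is in Appendix A.4. Since $u\le W\le1-v$, Theorem 2(1) shows that the interval cannot be enlarged when $\log K=o(N)$.

## 6 Discussion

The heuristic model predicts both where nontrivial equilibria lie and who wins in them. Its first prediction survives full rationality: among the informed voters studied here, substantial turnout beyond the core occurs only near pivot points. Its Jury theorem at these points does not survive, because each candidate must retain a chance of at least $c^*$. Complete information pushes the odds further towards even.

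**Future directions.** We have not settled existence at pivot points where the support functions only touch, or at $c^*=1/2$. Theorem 2 does not cover arbitrary messages of linear length or private signals. We also make no claim about the dynamic stability of the equilibria we construct.

## References

- Al-Najjar, N.; Smorodinsky, R. 2000. Pivotal players and the characterization of influence. *J. Economic Theory* 92.
- Baillon, J.-B.; Cominetti, R.; Vaisman, J. 2008. A sharp uniform bound for the distribution of sums of Bernoulli trials. arXiv:0806.2350.
- Flajolet, P.; Grabner, P.; Kirschenhofer, P.; Prodinger, H. 1995. On Ramanujan's Q-function. *J. Comput. Appl. Math.* 58.
- Gersbach, H.; Schichl, A.; Tejada, O. 2025. No midcost democracy. arXiv:2507.07300.
- Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27.
- Kalandrakis, T. 2007. On participation games with complete information. *Int. J. Game Theory* 35.
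- Kamenica, E.; Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review* 101.
- Karlin, S. 1968. *Total Positivity*. Stanford University Press.
- Kleiner, I. 2026. Why distance two is exceptional for Poisson-binomial point probabilities. arXiv:2610.10664.
- Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10.
- Meir, R.; Ghalme, G. 2025. On Condorcet's Jury Theorem with abstention. arXiv:2510.18062.
- Milgrom, P.; Weber, R. 1985. Distributional strategies for games with incomplete information. *Math. Oper. Res.* 10.
- Nöldeke, G.; Peña, J. 2016. The symmetric equilibria of symmetric voter participation games with complete information. *Games and Economic Behavior* 99.
- Palfrey, T.; Rosenthal, H. 1983. A strategic calculus of voting. *Public Choice* 41.
- Palfrey, T.; Rosenthal, H. 1985. Voter participation and strategic uncertainty. *American Political Science Review* 79.
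- Pogorelskiy, K. 2014. Correlated equilibria in voter turnout games. Working paper, Caltech.
- Rogozin, B. 1961. An estimate for concentration functions. *Theory Probab. Appl.* 6.

## Appendix A: Missing Proofs

### A.1 Balanced sums

A *Bernoulli sum* is an integer plus finitely many independent Bernoulli variables. A *generalized sum* may also contain $\mathrm{Poi}(\lambda_+)-\mathrm{Poi}(\lambda_-)$.

We use two standard facts about the mass function $f$ of a generalized sum (see Karlin 1968):

- All minors of the matrix $(f_{j-m})_{j,m}$ are nonnegative.
- The support is an interval, and $f_j^2>f_{j-1}f_{j+1}$ on it.

Both hold for Bernoulli and Poisson laws, and pass to convolutions by the Cauchy–Binet formula. In particular, $0$ is a mode of every balanced generalized sum.

Write $a_j=\Pr(Z=j)$. For a Bernoulli summand $Y$ of $D$ with parameter $p$, write $b_j=\Pr(Z-Y=j)$. Define
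$$\gamma=\partial_p(u-v),\qquad\gamma_+=\partial_{\lambda_+}(u-v),\qquad\gamma_-=-\partial_{\lambda_-}(u-v).$$

**Lemma 7.** *At a generalized sum balanced at level $c$, the numbers $\gamma$, $\gamma_+=a_0-a_{-1}$ and $\gamma_-=a_1-a_2$ are positive. Moreover $b_0=c+p(1-p)\gamma$, and*
$$\partial_p(u,v)=\gamma\,(p,\,p-1),\qquad\partial_{\lambda_+}(u,v)=(0,-\gamma_+),\qquad\partial_{\lambda_-}(u,v)=(-\gamma_-,0).$$

*Proof.* We have $u=pb_0+(1-p)b_1$ and $v=pb_{-1}+(1-p)b_0$, so $\gamma=2b_0-b_1-b_{-1}$. The equation $u=v$ gives $b_0-b_1=p\gamma$ and $b_0-b_{-1}=(1-p)\gamma$. These yield the formulas involving $p$. If $\gamma\le0$, then $b_{\pm1}\ge b_0$. For $b_0>0$ this contradicts strict log-concavity. For $b_0=0$, the inequality $c>0$ forces $b_{\pm1}>0$, which leaves a gap in the support.

The other formulas follow from $\partial_{\lambda_\pm}a_j=a_{j\mp1}-a_j$. Finally, $\gamma_\pm>0$ by strict log-concavity and $a_0=a_1$. ∎

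**Lemma 8.** *For every Bernoulli sum balanced at level $c$, some $\langle\tau\rangle+\mathrm{Poi}(\lambda)$ is balanced at level $c$ and has at least as large a value of $W$.*

*Proof.* Fix the integer shift and the number of Bernoulli summands, and add $\mathrm{Poi}(\lambda)$. The parameters $(p_1,\dots,p_n,\lambda)$ with $u=v=c$ form a nonempty compact set, because the largest atom of $\mathrm{Poi}(\lambda)$ must be at least $c$. Maximize $W$ on this set, and among the maximizers maximize $\lambda$. It suffices to show that at most one $p_i$ lies in $(0,1)$.

Suppose that $0<p_1\le p_2<1$, and let $\gamma_1,\gamma_2$ be the corresponding values of $\gamma$. For a short time, follow the flow
$$\dot\lambda=\frac{p_2-p_1}{\gamma_+},\qquad\dot p_1=-\frac{p_2}{\gamma_1},\qquad\dot p_2=\frac{p_1}{\gamma_2}.$$
The difference $p_2-p_1$ strictly increases, and hence so does $\lambda$. Also $\dot u-\dot v=(p_2-p_1)-p_2+p_1=0$, so Lemma 7 gives $\dot u=-p_1p_2+p_2p_1=0$. The flow thus stays in the constraint set. We obtain a contradiction by proving $\dot W\ge0$.

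Let $f$ be the mass function of $Z-Y_1-Y_2$, with generating function $f(z)$, and put $q_i=1-p_i+p_iz$. The time derivative of $\mathbb Ez^Z$ is $(z-1)f(z)R(z)$, where
$$R=\dot\lambda q_1q_2+\dot p_1q_2+\dot p_2q_1=R_0+R_1z+R_2z^2,\qquad R_2=\dot\lambda p_1p_2\ge0.$$
Let $e_j$ be the coefficients of $fR$. Then $\dot a_j=e_{j-1}-e_j$ and $\dot W=e_0$. Since $\dot a_0=\dot a_1=0$, we get $e_{-1}=e_0=e_1=\dot W$.

Put $\mathbf f^m=(f_{-1-m},f_{-m},f_{1-m})^{\top}$. These vectors sum to $(1,1,1)^\top$, so
$$R_0\mathbf f^0+R_1\mathbf f^1+R_2\mathbf f^2=\dot W\sum_{m\in\mathbb Z}\mathbf f^m.$$
With $\Delta_m=\det[\mathbf f^0,\mathbf f^1,\mathbf f^m]$, it follows that
$$R_2\Delta_2=\dot W\sum_m\Delta_m.$$
Every $\Delta_m$ is nonnegative. For $m\ge2$ it is a minor of $(f_{j-m})$, and for $m<0$ it becomes one after a cyclic, hence even, permutation of the columns.

It remains to see that some $\Delta_m$ is positive. Lemma 7 gives $\Pr(Z-Y_1=0)\ge c$, so $f_0$ or $f_{-1}$ is positive. Strict log-concavity then makes $\mathbf f^0$ and $\mathbf f^1$ linearly independent. The support of $f$ is bounded below, so three consecutive vectors $\mathbf f^m$ form a nonsingular triangular matrix. Hence some $\mathbf f^m$ lies outside the span of $\mathbf f^0,\mathbf f^1$. Therefore $\dot W\ge0$. ∎

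**Lemma 9.** *For each $c\in(0,1/2]$, exactly one pair $(\tau_0,\lambda)$ makes $\langle\tau_0\rangle+\mathrm{Poi}(\lambda)$ balanced at level $c$. The function $\omega$ is continuous and at least $1/2$.*

*If $c<1/2$, then $\tau_0<0$, and this law is the start of a continuous path*
$$D_\tau=\langle\tau\rangle+\mathrm{Poi}(\lambda_+(\tau))-\mathrm{Poi}(\lambda_-(\tau)),\qquad\tau_0\le\tau\le0,$$
*of laws balanced at level $c$. The path is analytic between integers, has $\lambda_\pm>0$ for $\tau>\tau_0$, and ends with $W=1/2$.*

*Proof.* The symmetric sums $\mathrm{Bin}(n,x)-\mathrm{Bin}(n,x)$ are balanced with $W=1/2$. Their levels cover $(0,1/2]$ as $n$ and $x$ vary. Lemma 8 therefore gives a pair at each level, with $W\ge1/2$. At level $1/2$ the only balanced law is $D\equiv0$.

Take any pair at level $c<1/2$. Then $\lambda>0$, because the only balanced $\langle\tau\rangle$ is the constant $0$. Hence $P_{-1}=P_1>0$ and $\tau_0<0$.

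On each interval $h\le\tau\le h+1$ with $h\in\mathbb Z$, the functions $u,v$ are entire in $p=\tau-h$ and $\lambda_\pm$. By Lemma 7, their Jacobian in $(\lambda_-,\lambda_+)$ is invertible at balanced points. The implicit function theorem gives a locally unique analytic continuation of $u=v=c$, with
$$\lambda_-'=p\gamma/\gamma_-,\qquad\lambda_+'=-(1-p)\gamma/\gamma_+.$$
These identities use only $u=v$, so they hold near the starting point whatever the sign of $\lambda_-$. Thus $\lambda_-$ strictly increases from zero, and it stays bounded as in Lemma 8. The parameter $\lambda_+$ decreases. It cannot reach zero while $\tau\le0$, since then $P_1=0<P_{-1}$. So the path continues to $\tau=0$. There $P_1/P_{-1}=\lambda_+/\lambda_-$, whence $\lambda_+=\lambda_-$ and $W=1/2$.

By Lemma 7, the level of $\mathrm{Poi}(\lambda)-\mathrm{Poi}(\lambda)$ strictly decreases in $\lambda$. So the paths from any two pairs at level $c$ have the same endpoint. By local uniqueness, they agree wherever both are defined. Since $\lambda_-$ vanishes only at the start of a path, the pairs coincide.

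Finally, the pairs are bounded when $c$ is bounded away from zero. Uniqueness then implies continuity in $c$. ∎

**Lemma 10.** *If Bernoulli sums $D_n$ satisfy $u_n,v_n\to c>0$, then their total variation distance from the set of balanced Bernoulli sums tends to zero.*

*Proof.* It suffices to consider subsequences along which $P_1$ and $P_{-1}$ converge, necessarily to a common limit $\eta$. By log-concavity, $P_0\to2c-\eta\ge c$. If $\eta=0$, the bound $P_{\pm m}\le P_0(P_{\pm1}/P_0)^m$ shows that $D_n$ converges to the constant $0$.

Otherwise, let $\ell=\lceil4/c\rceil$. For large $n$, on each side of zero some $j$ with $|j|\le\ell$ has $P_j\le1/\ell\le P_0/2$. Log-concavity gives $P_m\le2^{-|m|/\ell}$ for $|m|\ge\ell$. Multiply each $P_m$ by $(P_{-1}/P_1)^{m/2}$ and normalize. The result is a balanced Bernoulli sum. Since $P_{-1}/P_1\to1$, the tail bound shows that the change in total variation tends to zero. ∎

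### A.2 Proof of Theorem 3

**Part 1.** Given $S$, the lead $D$ is a Bernoulli sum. By Lemmas 8 and 9, applied to $D$ and $-D$, a Bernoulli sum balanced at level $c$ has $W\in[1-\omega(c),\omega(c)]$. By Lemma 10 and continuity of $\omega$ on compact subsets of $(0,1/2]$, there is a $\delta>0$ such that the stated bounds hold whenever $\bar c\ge\varepsilon$ and $|u-v|\le\delta$. Now apply Theorem 2(1).

**Part 2.** By exchanging the candidates, we may assume $w\ge1/2$. Along the path of Lemma 9 at level $c^*$, the function $W$ takes every value in $[1/2,\omega(c^*)]$. By a diagonal argument, it suffices to approximate $D_\tau$ by equilibria for a dense set of $\tau$.

*Choosing the target.* Let $g(\tau)=b_0$ for the Bernoulli summand of $D_\tau$. On each component of $(\tau_0,0)\setminus\mathbb Z$, this function is analytic. By Lemma 7, it exceeds $c^*$ and tends to $c^*$ at the right endpoint. Hence $g'(\tau)\ne0$ on a dense set. Fix such a $\tau$, and put $h=\lfloor\tau\rfloor$.

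For $\zeta=(p,\lambda_-,\lambda_+)$, let $F(\zeta)=(u,v,b_0)$, computed for the law
$$h+\mathrm{Ber}(p)-\mathrm{Poi}(\lambda_-)+\mathrm{Poi}(\lambda_+).$$
Let $\zeta^*$ be the parameters of $D_\tau$. The derivative of $(u,v)$ has rank two, and its kernel is tangent to the path. Since $g'(\tau)\ne0$, the Jacobian $J=F'(\zeta^*)$ is invertible.

*Choosing the voters.* Draw the types as one infinite sequence. Almost surely, the positive costs are distinct and the empirical support functions converge uniformly. The lead in a threshold profile changes by one at each positive cost. Since $c^*$ is crossing, for large $N$ there is a cutoff $\hat c\to c^*$ at which this lead equals $h$. There is also an $A$-supporter $i_0$ with $c_{i_0}\to g(\tau)\in(c^*,1/2]$.

Let $E_-$ and $E_+$ be the supporters of $A$ and of $B$, respectively, with cost at most $\hat c$. We consider profiles $x$ in which each $i\in E_\pm$ abstains with probability $x_i$, voter $i_0$ votes with probability $p$, and everybody else abstains. Put $\lambda_\pm=\sum_{E_\pm}x_i$ and $\zeta(x)=(p,\lambda_-,\lambda_+)$. From now on, $u,v,g_i$ refer to the profile $x$.

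Let $Z^i$ be the value of $Z$ when $i$ votes. Conditioning on her action gives
$$\begin{aligned}g_i&=u+x_id_i,&d_i&=\Pr(Z^i=1)-\Pr(Z^i=2)&&(i\in E_-),\\ g_i&=v+x_id_i,&d_i&=\Pr(Z^i=0)-\Pr(Z^i=-1)&&(i\in E_+).\end{aligned}\tag{1}$$

*A fixed point.* Take a closed ball $Q\subset(0,1)\times(0,\infty)^2$ of small radius $\rho$ about $\zeta^*$. On $Q$ we have
$$\|\zeta-\zeta^*-J^{-1}(F(\zeta)-F(\zeta^*))\|\le\rho/2.$$
By Lemma 7, we may also assume that $a_1-a_2$ and $a_0-a_{-1}$ are at least some $2\delta>0$ on $Q$.

Let $\mathcal K$ be the set of profiles with $\zeta(x)\in Q$ and all $x_i\le\varepsilon$. It is compact, convex, and nonempty for large $N$. Le Cam's (1960) inequality bounds the total variation distance between $\sum\mathrm{Ber}(x_i)$ and $\mathrm{Poi}(\sum x_i)$ by $\sum x_i^2$, which is $O(\varepsilon)$ on $\mathcal K$. The laws of $Z^i$ and $Z$ differ by at most $\varepsilon$. We can therefore fix $\varepsilon\le\rho$, independently of $N$, so that on $\mathcal K$
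$$\delta\le d_i\le1,\qquad\|J^{-1}((u,v,g_{i_0})-F(\zeta(x)))\|\le\rho/4.$$

Define $\alpha_\pm(x)<\hat c$ as the unique solutions of
$$\sum_{i\in E_\pm}(c_i-\alpha_\pm)^+/d_i=\lambda_\pm.$$
They are continuous in $x$. Moreover, $\hat c-\alpha_\pm\to0$ uniformly on $\mathcal K$. Indeed, if $\alpha_\pm\le\hat c-2\eta$ for a fixed $\eta>0$, then $\Omega(N)$ terms on the left are at least $\eta$, whereas $\lambda_\pm$ is bounded.

Map $x$ to the profile $x'$ given by
$$(p',\lambda_-',\lambda_+')=\zeta(x)-J^{-1}\big(u-\alpha_-,\ v-\alpha_+,\ g_{i_0}-c_{i_0}\big),$$
$$x_i'=\frac{\lambda_\pm'}{\lambda_\pm}\cdot\frac{(c_i-\alpha_\pm)^+}{d_i}\qquad(i\in E_\pm).$$
Then $\zeta(x')=(p',\lambda_-',\lambda_+')$. Since $(\alpha_-,\alpha_+,c_{i_0})\to F(\zeta^*)$ uniformly, the two norm bounds give $\zeta(x')\in Q$ for large $N$. Also $\max_i x_i'\to0$ uniformly. So this continuous map sends $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point.

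*Verification.* At the fixed point, $u=\alpha_-$, $v=\alpha_+$ and $g_{i_0}=c_{i_0}$. In particular, $i_0$ is indifferent. By (1), each $i\in E_\pm$ has $g_i=\max(\alpha_\pm,c_i)$. She is thus willing to vote, and indifferent whenever $x_i>0$. Core voters have $x_i=0$. Every remaining voter has benefit $u$ or $v$, which is below $\hat c$ and hence below her cost.

The profile is therefore an exact Nash equilibrium. Its pair $(\bar c,W)$ is within $O(\rho)$ of that of $D_\tau$, and $\rho$ is arbitrarily small. Such equilibria can be selected measurably, because the equilibrium and approximation conditions are semialgebraic. ∎

### A.3 Proof of Theorem 4

The law $\mathrm{Poi}(\sqrt2)-1$ gives the stated equality. For the inequality, approximate Poisson variables by binomials and apply Lemma 10. It then suffices to prove
$$\beta:=\mathbb E\,\mathrm{sgn}(D)=2W-1\le1-2\kappa=0.1699\ldots$$
for every balanced Bernoulli sum.

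Our first step adapts Hoeffding's (1956) method; see also Baillon, Cominetti and Vaisman (2008). Kleiner (2026) also compares point probabilities at distance two, but bounds the mean of the sum.

**Step 1: reduction to binomials.** Fix the shift and the number $n$ of summands. If $P_1=P_{-1}$, then either $P_0=0$, or $0$ is a mode and $P_0\ge1/(n+1)$. The balanced parameters therefore form a compact set. Choose a maximizer of $\beta$ with the fewest parameters in $(0,1)$.

Suppose that two of these, $p_1$ and $p_2$, differ. The law of $D$ is affine in $(s,t)=(p_1+p_2,p_1p_2)$, which is an interior point of the region
$$0\le s\le2,\qquad\max(0,s-1)\le t\le s^2/4.$$
Follow a line on which $P_1=P_{-1}$, in both directions, until it first meets the boundary. By continuity, $P_0\ge1/(n+1)$ on this segment, so all its points are balanced. The affine function $\beta$ has an interior maximum on the segment and is therefore constant.

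A chord of the parabola lies above the parabola. Hence at least one endpoint has $t=0$ or $t=s-1$. There one of $p_1,p_2$ is $0$ or $1$, contradicting our choice.

Thus either $D\equiv0$, or $D=\mathrm{Bin}(k+l,p)-k$ with $0<p<1$. In the latter case, balance requires $k,l\ge1$.

**Step 2: reduction to Poisson laws.** Let $\mu_k=\sqrt{k(k+1)}$, and let $f_k$ be the mass function of $U_k=\mathrm{Poi}(\mu_k)-k$. The equation $P_1=P_{-1}$ says that $p/(1-p)=\mu_k/\mu_l$. Hence $P_j\propto f_k(j)f_l(-j)$.

For $0\le j\le k$,
$$\frac{f_k(-j)}{f_k(j)}=\prod_{i=0}^{j-1}\Big(1-\frac{i(i+1)}{k(k+1)}\Big),$$
and this ratio is zero for $j>k$. It is at most one and non-increasing in $j$. Consequently, $\mathbb E[\mathrm{sgn}(U_k)\mid|U_k|=j]$ is non-decreasing in $j$.

The function $\phi(j)=f_l(-j)$ is non-increasing for $j\ge0$, and $\phi(j)\le f_l(j)$. Lowering the weight at each negative point $-j$ from $f_k(-j)f_l(j)$ to $f_k(-j)\phi(j)$ can only increase $\beta$. Chebyshev's inequality for oppositely monotone functions now gives
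$$\beta\le\frac{\mathbb E[\mathrm{sgn}(U_k)\,\phi(|U_k|)]}{\mathbb E\,\phi(|U_k|)}\le\mathbb E\,\mathrm{sgn}(U_k)=:\beta_k.$$

**Step 3: the maximum is at $k=1$.** Directly, $\beta_1=1-2\kappa$. Let $\pi_k=e^{-k}k^k/k!$, which decreases in $k$, and define $\theta_k$ by
$$\Pr(\mathrm{Poi}(k)<k)+\theta_k\pi_k=\tfrac12.$$
Ramanujan's estimate, proved by Flajolet et al. (1995), gives $\theta_k<\frac13+\frac4{135k}$. So $\theta_k<0.35$ for $k\ge2$.

The function $\mu\mapsto\mathbb E\,\mathrm{sgn}(\mathrm{Poi}(\mu)-k)$ equals $(2\theta_k-1)\pi_k$ at $\mu=k$. Its derivative is $\Pr(\mathrm{Poi}(\mu)\in\{k-1,k\})$, which is at most $2\pi_k$ for $\mu\ge k$. Therefore
$$\beta_k\le2\pi_k\big(\mu_k-k-\tfrac12+\theta_k\big).$$
For $k=2$, this is below $2(0.271)(0.30)<0.163$. For $k\ge3$, we have $\mu_k<k+\frac12$, so it is below $2(0.225)(0.35)<0.158$. Both bounds are smaller than $\beta_1$. ∎

### A.4 Proof of Theorem 6

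**Part 1.** Let $D^m$ be the lead when everybody uses her strategy for message $m$, whatever message was actually sent. Under the prior, $D^m$ is a sum of $N$ independent integer variables.

We may assume that in these strategies core voters vote and voters with cost above $1/2$ abstain. Each summand then has largest atom at most $1-\eta$, for a fixed $\eta>0$. By the Kolmogorov–Rogozin inequality (Rogozin 1961), every atom of such a sum is $O(1/\sqrt{\eta N})$. Thus
$$2\,\mathbb E\bar c=\Pr(Z\in\{0,1\})\le\sum_m\Pr(|D^m|\le1)=O(K/\sqrt N)\to0.$$

**Part 2.** Choose $L\to\infty$ with $L\le\log N$ and $L^3\sqrt N=o(K)$. The messages are a symbol $\bot$ and the points of a grid of spacing $1/(L^2N)$ across $c^*\pm L/\sqrt N$. Let $D(m)$ be the lead in the threshold profile $m$.

Let $\mathcal R$ be the set of voters with cost at most $c^*/2$. Let $\mathcal F$ record this set and all types outside it. Given $\mathcal F$, the number $X$ of $A$-supporters in $\mathcal R$ is binomial with a fixed parameter $\sigma\in(0,1)$. Denote its mass function by $f$. At each grid point, $D(m)-2X$ is determined by $\mathcal F$.

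If $|\mathcal R|$ is below half its expectation, which has vanishing probability, send $\bot$. Otherwise $\max f=O(N^{-1/2})$.

*Some grid point gives a tie, with high probability.* At the two ends of the grid, the means of $D(m)$ have opposite signs and order $L\sqrt N$. The variances are at most $N$. So with high probability the lead changes sign along the grid.

To change sign across a cell $(m,m']$ containing $n$ voters, without being zero at either end, it needs $1\le|D(m)|\le n-1$. Given $\mathcal F$, this has probability $O((n-1)^+/\sqrt N)$. Also $\mathbb E(n-1)^+\le\mathbb E\binom n2=O(L^{-4})$. Summing over the $O(L^3\sqrt N)$ cells gives $O(1/L)\to0$.

*The message rule.* We split the prior into prescribed posteriors, as in Kamenica and Gentzkow (2011). Given $\mathcal F$, call an integer $k$ *admissible* if $\big|k-\sigma|\mathcal R|\big|\le N^{2/3}$ and $X=k$ would produce a tie at some grid point. Let $m_k$ be the least such point. Distinct $k$ give distinct $m_k$, and $X$ is admissible with high probability.

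Choose $\theta\in[0,1]$ with $w=c^*+\theta(1-2c^*)$, and set
$$\nu_k(0)=2m_k,\qquad\nu_k(1)=\theta(1-2m_k),\qquad\nu_k(-1)=(1-\theta)(1-2m_k).$$
When $X=j$, announce $m_k$ with probability
$$(1-\varepsilon_N)\,\nu_k(j-k)\,f(k)/f(j)$$
for each admissible $k$ with $|j-k|\le1$. Send $\bot$ with the remaining probability.

Uniformly, $f(k)/f(j)\to1$ and $m_k\to c^*$. These probabilities therefore sum to at most one for a suitable deterministic $\varepsilon_N\to0$. Moreover,
$$\Pr(M\ne\bot)=(1-\varepsilon_N)\Pr(X\text{ is admissible})\to1.$$

*Incentives.* Given $\mathcal F$ and $M=m_k$, the lead is $D(m_k)=2(X-k)$, and $X-k$ has law $\nu_k$. The lead is even, so each voter's benefit is half her posterior probability of a tie.

For $i\notin\mathcal R$, this benefit is exactly $m_k$, so following the threshold is optimal. For $i\in\mathcal R$, her own type multiplies the posterior of $X$ by a factor proportional to $X$ or to $|\mathcal R|-X$. Her benefit is then $m_k(1+o(1))>c^*/2$, so she prefers to vote. These inequalities remain valid after averaging over $\mathcal F$, which the voters do not observe.

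After $\bot$, play any equilibrium. One exists because the action sets are finite and the conditional law of the types is absolutely continuous with respect to the product of its marginals (Milgrom and Weber 1985).

After a numerical message $m$, we have $u=v=m$ and $W=m+\theta(1-2m)$. These converge to $c^*$ and $w$. ∎
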